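# A Short Proof that Kernel-Target Alignment Concentrates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cristianini, Shawe-Taylor, Elisseeff and Kandola showed that the empirical alignment between a kernel and a labelling is concentrated. We prove their theorem by applying McDiarmid's inequality once, to the numerator of the alignment minus a fixed multiple of its denominator. The proof needs no union bound, no perturbation estimate for a quotient, and no condition on the size of the denominator. It keeps the original hypotheses and centre, and gives a constant no larger than the original one. The same inequality yields a complete proof of the accompanying error bound for the Parzen window classifier.

**Keywords:** Kernels, alignment, concentration, bounded differences, Parzen windows

## 1 Introduction

A kernel method succeeds only when its kernel suits the task, and one would like to test this before training. Cristianini, Shawe-Taylor, Elisseeff and Kandola [2] proposed as a test the *alignment*, the cosine between the Gram matrix and the matrix of label products. Their main result [2, Theorem 3] says that this number changes little from one sample to another, so that a value measured on the training set can be trusted.

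The alignment is a quotient with a random square root in its denominator, and this is what makes the theorem take some work. The proof in [2] applies McDiarmid's inequality [5] separately to the numerator and the squared denominator, and joins the two events by a union bound. It then carries both errors through the square root and the division. Finally it replaces the unknown expectations that have appeared by empirical values, which requires the squared denominator to exceed its own error bound. Cortes, Mohri and Rostamizadeh [1] obtain a more direct statement for centered alignment, but they too estimate each Frobenius product separately and then perturb the quotient. Reyhani, Hino and Vigário [7] sketch a different bound based on eigenvalue interlacing.

We avoid the quotient altogether. To compare $a/b$ with a constant $t$, it is enough to study the single variable $a-tb$. The denominator of the alignment is the length of an average of unit vectors, so this variable has bounded differences however small the denominator may be.

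The ingredients are familiar. Passing from $a/b$ to $a-tb$ is the device behind Fieller's confidence interval for a ratio [3]. The expression of the denominator as the norm of a second moment operator is standard, and is stated for alignment in [4]. McDiarmid's inequality is applied to such operators in [8], and to eigenvalues of the Gram matrix in [9]. What we contribute is their combination into a proof of the alignment theorem, which we have not seen elsewhere.

We first fix notation (Section 2), then prove the concentration theorem (Section 3), and finally deduce the generalization bound (Section 4).

## 2 Alignment

Let $k(x,z)=\langle\phi(x),\phi(z)\rangle$ be a kernel whose feature vectors have norm 1. As usual, $\phi$ is a measurable map into a separable Hilbert space. The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of independent draws from one distribution, with labels in $\{-1,+1\}$. Put

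$$a=\frac1{m^2}\sum_{i,j=1}^m y_iy_jk(x_i,x_j),\qquad b=\Bigg(\frac1{m^2}\sum_{i,j=1}^m k(x_i,x_j)^2\Bigg)^{1/2}.$$

In the notation of [2], $a=\hat A_1(S)$ and $b^2=\hat A_2(S)$.

**Definition 1 (Alignment [2])** *The empirical alignment of $k$ with the labels, and the value it estimates, are*

$$\hat A(S)=\frac ab,\qquad A(y)=\frac{\mathbb E[a]}{\sqrt{\mathbb E[b^2]}}.$$

We have $0\le a\le b$ by positive semidefiniteness and Cauchy–Schwarz, so both quantities lie in $[0,1]$. The Gram matrix has unit diagonal and entries in $[-1,1]$, so $1/\sqrt m\le b\le1$.

The unit vectors $\psi(x)=\phi(x)\otimes\phi(x)$ satisfy $\langle\psi(x),\psi(z)\rangle=k(x,z)^2\ge0$. Expanding the square therefore shows that

$$b=\Big\|\frac1m\sum_{i=1}^m\psi(x_i)\Big\|. \tag{1}$$

We write $\Sigma=\mathbb E[\psi(x)]$. By (1) and Jensen's inequality, $\mathbb E[b]\ge\|\Sigma\|$.

## 3 Concentration

We use the same general tool as [2], and no other.

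**Theorem 2** *(McDiarmid [5]) Let $F$ be a real function of $m$ independent random variables. Suppose that altering any one argument alters $F$ by at most $c$. Then for every $r>0$,*

$$P\{|F-\mathbb E[F]|\ge r\}\le2\exp\left(-\frac{2r^2}{mc^2}\right).$$

**Theorem 3** *Let $0<\delta<1$ and $\epsilon=\sqrt{8\ln(2/\delta)/m}$. With probability at least $1-\delta$,*

$$|\hat A(S)-A(y)|<\Big(1+\frac{A(y)}2\Big)\frac\epsilon b\;\le\;\frac{3\epsilon}{2b}. \tag{2}$$

**Proof**: For a constant $t\ge0$ let $F_t=a-tb=b\,(\hat A(S)-t)$. Let the $i$-th example vary while the others stay fixed. Only $2(m-1)$ terms of the sum defining $a$ can move, each within $[-1,1]$, so $a$ changes by at most $4/m$. By (1), $mb=\|T+\psi(x_i)\|$, where $T=\sum_{j\ne i}\psi(x_j)$. Since $\langle T,\psi(x_i)\rangle\ge0$, this length lies between $\|T\|$ and $\|T\|+1$, so $b$ changes by at most $1/m$. Theorem 2 with $c=(4+t)/m$ shows that, with probability at least $1-\delta$,

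$$|F_t-\mathbb E[F_t]|<(1+t/4)\,\epsilon. \tag{3}$$

Now take $t=A(y)$, so that $\mathbb E[F_t]=t\big(\sqrt{\mathbb E[b^2]}-\mathbb E[b]\big)\ge0$. Separating the diagonal terms of $b^2$, and then using $\mathbb E[b]\ge\|\Sigma\|$ and $\mathbb E[b]\ge1/\sqrt m$, we get

$$\mathbb E[b^2]\le\|\Sigma\|^2+\frac1m\le\mathbb E[b]^2+\frac1m\le\Big(\mathbb E[b]+\frac1{2\sqrt m}\Big)^2. \tag{4}$$

Hence $\mathbb E[F_t]\le t/(2\sqrt m)\le t\epsilon/4$, and (3) gives $|F_t|<(1+t/2)\epsilon$. Divide by $b$. □

This is the theorem of [2], with $C(S)=3\big/\big(2\sqrt{\hat A_2(S)}\big)$.

**Remark (the original constant).** The statement in [2] leaves $C(S)$ unspecified. Its proof produces

$$C_0(S)=\frac{2b^2+a+\epsilon}{2(b^2-\epsilon)\,b}=\Big(1+\frac12\cdot\frac{a+3\epsilon}{b^2-\epsilon}\Big)\frac1b, \tag{5}$$

which is meaningful only when $b^2>\epsilon$. In that case (2), together with $b^2-\epsilon\le b$, gives

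$$A(y)<\frac{a+3\epsilon/2}{b}\le\frac{a+3\epsilon}{b^2-\epsilon}.$$

Substituting this into (2) yields $|\hat A(S)-A(y)|<C_0(S)\epsilon$. So Theorem 3 also contains the explicit bound of [2].

Dispensing with the union bound also affects the confidence level. At the stated $\epsilon$, each of the two tail bounds in [2] equals $\delta$ rather than $\delta/2$. That argument as written therefore gives failure probability $2\delta$, whereas Theorem 3 gives the stated $\delta$.

**Remark (other centres).** Estimate (4) serves only to match the particular centre chosen in [2]. For the centre $t=\mathbb E[a]/\mathbb E[b]$ we have $\mathbb E[F_t]=0$, and the proof ends at (3).

One can also use the actual mean $t=\mathbb E[\hat A(S)]$, for which $\mathbb E[F_t]=\operatorname{Cov}(b,\hat A(S))$. The variance of $b$ is at most $1/m$ by (4), and that of $\hat A(S)\in[0,1]$ is at most $1/4$. Thus $|\mathbb E[F_t]|\le1/(2\sqrt m)\le\epsilon/4$, and (3) gives $|\hat A(S)-\mathbb E[\hat A(S)]|<3\epsilon/(2b)$ with probability at least $1-\delta$.

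## 4 Generalization

The second result of [2] concerns the expected Parzen window classifier

$$h(x)=\operatorname{sign}f(x),\qquad f(x)=\mathbb E_{(x',y')}[y'k(x',x)].$$

It bounds the error $\operatorname{err}(h)=P(h(x)\ne y)$ in terms of the empirical alignment. Cortes, Mohri and Rostamizadeh [1] pointed out that the proof sketched in [2] is erroneous. It bounds $\mathbb E_{x'}[k(x,x')^2]$, for each $x$, by essentially the average of this quantity over $x$. The statement is nevertheless true. It follows from (3) and the second moment method of Paley and Zygmund [6].

**Theorem 4** *Let $\delta$ and $\epsilon$ be as in Theorem 3. With probability at least $1-\delta$,*

$$\operatorname{err}(h)\le1-\hat A(S)+\Big(1+\frac{\hat A(S)}4\Big)\frac\epsilon b+\frac1{mb}.$$

**Proof**: Let $\mu=\mathbb E[y\phi(x)]$, so that $f(x)=\langle\mu,\phi(x)\rangle$. As an operator $\Sigma$ has trace 1, so it is nonzero and we may put $t=\|\mu\|^2/\|\Sigma\|$. This is the population alignment. We have

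$$\mathbb E[yf(x)]=\|\mu\|^2,\qquad \mathbb E[f(x)^2]=\langle\Sigma,\mu\otimes\mu\rangle\le\|\Sigma\|\,\|\mu\|^2.$$

Writing $p=P(yf(x)>0)$ and applying Cauchy–Schwarz,

$$\|\mu\|^2\le\mathbb E\big[yf(x)\,\mathbf 1\{yf(x)>0\}\big]\le\|\mu\|\sqrt{p\,\|\Sigma\|}.$$

Hence $p\ge t$, which also holds trivially if $\mu=0$. Therefore $\operatorname{err}(h)\le1-t$.

Separating the diagonal terms of $a$ gives $\mathbb E[a]\le\|\mu\|^2+1/m$, while $t\,\mathbb E[b]\ge t\|\Sigma\|=\|\mu\|^2$. So $\mathbb E[F_t]\le1/m$. By (3), with probability at least $1-\delta$,

$$\hat A(S)-t<\Big(1+\frac t4\Big)\frac\epsilon b+\frac1{mb}.$$

If $t\le\hat A(S)$, replace $t$ by $\hat A(S)$ on the right and combine the result with $\operatorname{err}(h)\le1-t$. If $t>\hat A(S)$, the bound $\operatorname{err}(h)\le1-t$ is already stronger than the claim. □

When $b^2>\epsilon$ we have $\hat A(S)\le(a+3\epsilon)/(b^2-\epsilon)$, so by (5) the coefficient of $\epsilon$ in Theorem 4 is at most $C_0(S)$. This proves [2, Theorem 4], with $\ln(2/\delta)$ in place of $\ln(4/\delta)$.

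## 5 Conclusions

Once the denominator of the alignment is read as a length, it has bounded differences, and there is no need to square it and recover it afterwards. Clearing that denominator reduces the concentration theorem to one application of McDiarmid's inequality and a one-line estimate of a mean. Different values of $t$ in inequality (3) then give concentration about the centre used in [2], concentration about the expected alignment, and the error bound for the Parzen window classifier.
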